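# A LOWER BOUND FOR BARRIER FUNCTIONS WITH AN APPLICATION TO THE INTERIOR METHOD FOR RATIO GAMES

Claude

*Autonomous unpublished manuscript*

**For convex bodies of equal dimension, the barrier functions that give every ratio game saddle points in Hartung's interior method are characterized. On simple polytopes, the best order of convergence in the penalty parameter $r$ that such a barrier can guarantee is shown to be $r^{1/(d+1)}$, where $d$ is the larger dimension.**

**I. Introduction.** Hartung [6] solves a quasi-concave-convex game $(A,B,f)$ by choosing a barrier function $g$ of $A\times B$ and computing saddle points of $f+rg$ as $r\to+0$. His convergence theorem assumes that $f+rg$ is again quasi-concave-convex. For concave-convex $f$ and $g$ this is automatic. We determine what is required of $g$ in the first classical case beyond these, the *ratio games* $x^TPy/x^TQy$ of von Neumann [12] and Shapley [13].

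First we show that the assumption cannot be avoided. If $A$ and $B$ have equal dimension, and if for every ratio game $f+rg$ has saddle points for arbitrarily small $r$, then $g$ must be concave-convex in all projective charts. This condition is also sufficient.

We then prove that on a polytope the condition forces growth at least like $V^{1-\varepsilon}$, for every $\varepsilon>0$, where $V(y)$ is the volume of the polar body about $y$. The function $V$ itself satisfies the condition on every convex body. Consequently the logarithmic barrier of Frisch [4] and the inverse barrier of Carroll [1], both proposed in [6], fail on every polytope of dimension at least two given by affine constraints. We also obtain the best order of convergence of the method for a fixed barrier. Finally we give two obstructions for cubic payoffs.

The closest lower bound known to us is that of Nesterov and Nemirovskii [11, Proposition 2.3.6]: a self-concordant barrier $F$ of a $d$-dimensional polytope with a simple vertex has parameter at least $d$. Our bound applies to $e^F$, but it is pointwise and assumes neither self-concordance nor differentiability. The device of splitting one direction into several is borrowed from their theory; see also [10, §4.3]. The function $\log V$ is their universal barrier [5], [9], [11]. Our characterization is related to Crouzeix's criterion that a function is convex if all its linear perturbations are quasi-convex [2], [7], although we assume only the existence of saddle points. Restrictions on quasi-convex sums of functions of separate variables were found by Debreu and Koopmans [3].

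**II. Admissible barrier functions.** Let $A\subset\mathbf R^m$ and $B\subset\mathbf R^d$, $m,d\ge1$, be convex bodies, that is, compact convex sets with interior points. The player choosing $x\in A$ maximizes. Let $B^+$ be the cone of affine functions that are nonnegative on $B$, and put $\delta(y):=\operatorname{dist}(y,\operatorname{bd}B)$. The letters $c,C$ denote positive constants, which may change from line to line and do not depend on $x,y,r,t$.

DEFINITION 1.

(a) A function $b:\operatorname{int}B\to\mathbf R$ is a *barrier* of $B$ if all sets $\{b\le\lambda\}$, $\lambda\in\mathbf R$, are compact.

(b) A function $g:\operatorname{int}A\times\operatorname{int}B\to\mathbf R$ is a *barrier function* of $A\times B$ if every $g(x,\cdot)$ is a barrier of $B$ and every $-g(\cdot,y)$ is a barrier of $A$.

For compact sets this is Definition 2 of [6]. A barrier is lower semi-continuous, attains its minimum, and tends to $+\infty$ at the boundary. We write

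$$p_r:=f+rg,\qquad G(y):=\max_{x\in\operatorname{int}A}g(x,y).$$

Saddle points of $p_r$ are taken on $\operatorname{int}A\times\operatorname{int}B$. We use the following part of [6, Theorem 2]: if $f$ is continuous and quasi-concave-convex on $A\times B$, and all $p_r$, $r>0$, are quasi-concave-convex, then every $p_r$ has a saddle point, and so has $f$.

DEFINITION 2.

(a) A *ratio game* has a payoff $f=P/Q$, where $P$ and $Q$ are affine in each variable and $Q>0$ on $A\times B$.

(b) A barrier function $g$ is *admissible* if for each ratio game there is a sequence $r_n\to+0$ such that every $p_{r_n}$ has a saddle point.

(c) A function $b:\operatorname{int}B\to\mathbf R$ is *projectively convex* if $\ell b$ is convex for each $\ell\in B^+$.

The sequence in (b) may depend on the game. In (c) it suffices, by passage to the limit, to consider $\ell$ positive on $B$. Convexity of $\ell b$ then means that $b$ is convex in the chart that sends $\{\ell=0\}$ to infinity. A projectively convex function is convex, and it remains projectively convex when a constant is added.

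THEOREM 1. *For a barrier function $g$ consider the statements:*

(a) *$g$ is admissible.*

(b) *For every ratio game and every $r>0$, $p_r$ is quasi-concave-convex and has a saddle point.*

(c) *All functions $g(x,\cdot)$ and $-g(\cdot,y)$ are projectively convex.*

*Then* (c) $\Rightarrow$ (b) $\Rightarrow$ (a), *and for $m=d$ the three statements are equivalent. For arbitrary $m$ and $d$,* (a) *implies that $B$ has a projectively convex barrier $b\le G$.*

The necessity comes from the following test games.

LEMMA 1. *Let $x^0\in\operatorname{int}A$ and $y^0\in\operatorname{int}B$. Let $L:\mathbf R^m\to\mathbf R^d$ be linear, $\ell$ affine and positive on $B$, $k$ an odd positive integer, and*

$$f(x,y):=\langle L(x-x^0),y-y^0\rangle^k/\ell(y).$$

*Suppose that $p_{r_n}$ has saddle points for a sequence $r_n\to+0$. Then there are interior points $x^*,y^*$ with $L(x^*-x^0)=0$ and $L^T(y^*-y^0)=0$, and a vector $u$, such that*

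$$g(x^*,y)\ge g(x^0,y^*)+\langle u,y-y^0\rangle^k/\ell(y),\qquad y\in\operatorname{int}B.\tag{1}$$

*Proof.* The saddle points $(x_n,y_n)$ satisfy, for all interior $x,y$,

$$f(x,y_n)+r_ng(x,y_n)\le f(x_n,y)+r_ng(x_n,y).\tag{2}$$

With $x=x^0$, $y=y^0$ this gives

$$\min g(x^0,\cdot)\le g(x^0,y_n)\le g(x_n,y^0)\le G(y^0).$$

Hence $x_n$ and $y_n$ stay in compact level sets, and we may assume that they converge to interior points $x^*$ and $y^*$.

With $y=y^0$ in (2) we get $f(x,y_n)\le r_n(G(y^0)-\min g(x,\cdot))$. Thus $f(x,y^*)\le0$ for all $x$ near $x^0$, which forces $L^T(y^*-y^0)=0$.

Put $u_n:=-r_n^{-1/k}L(x_n-x^0)$. With $x=x^0$ in (2) we get

$$\langle u_n,y-y^0\rangle^k/\ell(y)\le g(x_n,y)-g(x^0,y_n).$$

For each $y$ the right side is bounded above. Taking for $y-y^0$ small positive and negative multiples of the coordinate vectors, we see that $\{u_n\}$ is bounded. Therefore $L(x^*-x^0)=0$, and we may assume $u_n\to u$. By semi-continuity the upper limit of the right side is at most $g(x^*,y)-g(x^0,y^*)$. This proves (1). ∎

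*Proof of Theorem 1.* (i) Assume (c). For fixed $x$, the inequality $p_r\le\lambda$ is equivalent to $P-\lambda Q+rQg\le0$, and the left side is convex in $y$. The argument in $x$ is symmetric. So (b) follows from the result of [6] quoted above. Clearly (b) implies (a).

From now on assume (a). We apply Lemma 1 with $k=1$ and an arbitrary affine $\ell$ positive on $B$.

(ii) Let $m=d$, and let $L$ be the identity. Then $x^*=x^0$ and $y^*=y^0$. By (1), the function $\ell\,g(x^0,\cdot)$ has an affine minorant touching it at $y^0$. As $y^0$ is arbitrary, it is convex. Exchanging the players completes the proof of (c).

(iii) Let $m\ge d$, and take $L$ surjective, so that $y^*=y^0$. Given $y^0$, choose $x^0$ with $g(x^0,y^0)=G(y^0)$. Then (1) gives

$$G(y)\ge G(y^0)+\langle u,y-y^0\rangle/\ell(y).$$

Hence $G$ is projectively convex. It is continuous and lies above a barrier, so it is a barrier. Take $b:=G$.

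(iv) Let $m<d$. Fix $x^0$ and put $\beta:=g(x^0,\cdot)$. By a *slice* we mean the intersection of $\operatorname{int}B$ with an affine subspace of codimension $m$. Define

$$b(y):=\sup\{\min_S\beta\mid S\text{ is a slice containing }y\}.$$

Then $b\le\beta\le G$. We claim that

$$b=\sup\{a/\ell\mid a\text{ affine},\ a/\ell\le\beta\text{ on }\operatorname{int}B\}.\tag{3}$$

A function $a/\ell$ is constant on some hyperplane section through a given point, hence on some slice through it. This gives "$\ge$". Conversely, let $S$ be a slice through $y^0$, and choose an injective $L$ with $\ker L^T$ parallel to $S$. Then $x^*=x^0$ and $y^*\in S$. The right side of (1) is a minorant $a/\ell$ of $\beta$ whose value at $y^0$ is $\beta(y^*)\ge\min_S\beta$. This gives "$\le$".

By (3), $\ell b$ is convex. If $y$ lies outside the convex hull $K$ of $\{\beta\le\lambda\}$, some hyperplane through $y$ misses $K$, and therefore $b(y)>\lambda$. Since $K$ is a compact subset of $\operatorname{int}B$ and $b$ is continuous, $b$ is a barrier. ∎

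An example: Let $A=B=[-1,1]$, $b(y):=-\log(1-y^2)$, $g(x,y):=b(y)-b(x)$, and

$$f(x,y):=\frac{x(3y-2)}{7-6y}.$$

The second derivative of $(7-6y)b(y)$ at $y^0=2/3$ is $-18/25$, so (1) is impossible. For all sufficiently small $r>0$, this $2\times2$ ratio game with Frisch's barrier has no saddle point.

**III. A lower bound for the growth.** For $y\in\operatorname{int}B$ put

$$V(y)=V_B(y):=\operatorname{vol}\{w\mid\langle w,z-y\rangle\le1\text{ for all }z\in B\}.$$

If $B$ is a polytope, we attach to each facet its *facet function*, the element of $B^+$ that gives the distance to its hyperplane. For a nonempty proper face $F$, let $\ell_F$ be the sum of the functions of the facets containing $F$. Its zero set in $B$ is $F$. A *flag* is a chain of faces $F_0\subset\dots\subset F_{d-1}$ with $\dim F_j=j$. The polytope is *simple* if each vertex lies in exactly $d$ facets, as for simplices and boxes.

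LEMMA 2. *$V$ is a projectively convex barrier of $B$, and $c\delta^{-1}\le V\le C\delta^{-d}$. If $B$ is a polytope, there are numbers $c_\sigma>0$ such that*

$$V=\sum_{\text{flags }\sigma=(F_j)}\frac{c_\sigma}{\ell_{F_0}\cdots\ell_{F_{d-1}}}.\tag{4}$$

*In particular, $V\ge c\,\ell_q^{-d}$ for every vertex $q$.*

*Proof.* The polar body lies in the ball of radius $1/\delta(y)$ about $0$. It contains a vector of length $1/\delta(y)$ and the ball of radius $1/\operatorname{diam}B$ about $0$. This gives the two bounds.

Let $h_B$ be the support function of $B$. The elements of $B^+$ are the functions $a=\alpha-\langle w,\cdot\rangle$ with $\alpha\ge h_B(w)$. With $da:=d\alpha\,dw$ we have the well-known formula (cf. [5])

$$d!\,V(y)=\int_{\mathbf R^d}e^{\langle w,y\rangle-h_B(w)}\,dw=\int_{B^+}e^{-a(y)}\,da.$$

For $\ell\in B^+$ and $s>0$, the translate $B^++s\ell$ lies in $B^+$. Hence

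$$d!\,\frac{1-e^{-s\ell(y)}}{s}\,V(y)=\frac1s\int_{B^+\setminus(B^++s\ell)}e^{-a(y)}\,da.$$

The right side is convex in $y$. Letting $s\to0$ shows that $\ell V$ is convex. Being continuous and at least $c/\delta$, $V$ is a barrier.

For a polytope, the nonzero proper faces of $B^+$ are the sets $\{a\in B^+\mid a=0\text{ on }F\}$. Each contains $\ell_F$ in its relative interior, and the constant $1$ is interior to $B^+$. The corresponding barycentric subdivision divides $B^+$ into the simplicial cones spanned by $1,\ell_{F_0},\dots,\ell_{F_{d-1}}$. Integration over these cones gives (4). Finally, $\ell_{F_j}\le\ell_q$ on $B$ for a flag beginning with $q$. ∎

THEOREM 2. *Let $b$ be a projectively convex barrier of $B$. Then, with constants depending on $b$:*

(i) *$b\ge c/\delta-C$.*

(ii) *If $B$ is a polytope and $0<\varepsilon<1$, then $b\ge c_\varepsilon V^{1-\varepsilon}-C_\varepsilon$.*

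(iii) *If $B$ is a simple polytope and $b\le C\delta^{-N}$ for some $N$, then $b\ge cV-C$.*

*Proof.* We begin with a monotonicity formula. Take finitely many points $z_i\in\operatorname{int}B$, weights $\mu_i>0$ with sum $1$, and nonzero functions $\ell_i\in B^+$. Put

$$\bar z:=\sum_i\mu_iz_i,\qquad\theta_i:=\frac{\mu_i\ell_i(z_i)}{\ell_i(\bar z)}\in(0,1],\qquad M:=\max_i b(z_i).$$

Let $b'(y;\cdot)$ be the one-sided directional derivative. The convex function $\ell_i\cdot(b-b(y))$ vanishes at $y$, and so

$$\ell_i(y)\,b'(y;z_i-y)\le\ell_i(z_i)\,(b(z_i)-b(y)).$$

Since $b'(y;\cdot)$ is sublinear, we obtain

$$b'(y;\bar z-y)\le-(b(y)-M)\sum_i\theta_i\frac{\ell_i(\bar z)}{\ell_i(y)}.\tag{5}$$

Along $y_t:=(1-t)y+t\bar z$, $0\le t<1$, we have the right derivatives

$$\frac{d}{dt}b(y_t)=\frac{b'(y_t;\bar z-y_t)}{1-t},\qquad\frac d{dt}\log\frac{\ell_i(y_t)}{1-t}=\frac{\ell_i(\bar z)}{(1-t)\ell_i(y_t)}.\tag{6}$$

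By (5) and (6), the continuous function

$$t\longmapsto(b(y_t)-M)\prod_i\Big(\frac{\ell_i(y_t)}{1-t}\Big)^{\theta_i}$$

is nonincreasing.

Let $K$ be the compact set $\{b\le M+1\}$. If $y\notin K$, then $b(y_t)=M+1$ for some $t<1$, because $b(\bar z)\le M$. Therefore

$$b(y)\ge M+\kappa\prod_i\ell_i(y)^{-\theta_i}\quad(y\notin K),\qquad\kappa:=\min_K\prod_i\ell_i^{\theta_i}>0.\tag{7}$$

On $K$ the inequalities (i) and (ii) hold as soon as the subtracted constant is large, so it suffices to prove them outside $K$.

(i) Use a single fixed point $z_0$, so that $\theta_0=1$. Given $y$, let $\ell_0\in B^+$ be the distance to the supporting hyperplane at a boundary point nearest to $y$. Then $\ell_0(y)=\delta(y)$, and $\ell_0\ge\delta$ on $B$. Thus $\kappa\ge\min_K\delta$ independently of $y$, and (7) gives the assertion.

(ii) Fix a flag and put $F_d:=B$. Let $z_0$ be the vertex $F_0$ and $\ell_0:=1$. For $1\le i\le d$ choose $z_i\in F_i\setminus F_{i-1}$ and put $\ell_i:=\ell_{F_{i-1}}$. Then $\ell_i(z_i)>0$, while $\ell_i(z_j)=0$ for $j<i$. With $\mu_i$ proportional to $\eta^i$ we have

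$$\theta_i=\frac{\eta^i\ell_i(z_i)}{\sum_{j\ge i}\eta^j\ell_i(z_j)}\longrightarrow1\qquad(\eta\to+0).$$

Fix $\eta$ so that all $\theta_i>1-\varepsilon$. Then move the points $z_i$ into $\operatorname{int}B$, so slightly that these inequalities persist. As the $\ell_i$ are bounded on $B$, (7) yields

$$b\ge c\,(\ell_{F_0}\cdots\ell_{F_{d-1}})^{-(1-\varepsilon)}-C.$$

There are finitely many flags, so the assertion follows from (4).

(iii) By (i) we may add a constant to $b$ and assume $c/\delta\le b\le C\delta^{-N}$, with $N\ge1$. Put $\gamma:=1/(2N)$.

Fix a vertex $w_0$, with facet functions $\ell_1,\dots,\ell_d$, and put $\ell_0:=1$. Number the neighbouring vertices $w_1,\dots,w_d$ so that $\ell_i(w_j)=0$ for $i\ge1$, $j\ne i$. The mean $\bar z$ of $w_0,\dots,w_d$ is an interior point. For a given $y$ we apply (5) with

$$s:=\Big(\frac{\delta(y)}{\operatorname{diam}B}\Big)^\gamma,\qquad z_i:=(1-s)w_i+s\bar z,\qquad\mu_i:=\frac1{d+1}.$$

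The mean of the $z_i$ is $\bar z$ for every $y$, and $\theta_i\ge1-s$ for $i\ge1$. Since $\delta$ is concave, $\delta(z_i)\ge cs$. Consequently

$$M\le C\delta(y)^{-1/2},\qquad 0<M/b(y)\le C\delta(y)^{\gamma}.$$

Also $\ell_i(y)\ge c\delta(y)$ for all $i$. Hence (5) gives, at every interior point,

$$\frac{b'(y;\bar z-y)}{b(y)}\le-\sum_{i=1}^d\frac{\ell_i(\bar z)}{\ell_i(y)}+C\delta(y)^{\gamma-1}.$$

We use this at the points $y_t$, where $\delta(y_t)\ge ct$. By (6),

$$\frac d{dt}\log\Big(b(y_t)\prod_{i=1}^d\frac{\ell_i(y_t)}{1-t}\Big)\le Ct^{\gamma-1},\qquad0<t\le\tfrac12.$$

The right side is integrable, and the points $y_{1/2}$ lie in a fixed compact subset of $\operatorname{int}B$. Integration therefore gives $b(y)\,\ell_1(y)\cdots\ell_d(y)\ge c$.

For a flag beginning with $w_0$, the facets can be renumbered so that $\ell_{F_j}=\ell_{j+1}+\dots+\ell_d\ge\ell_{j+1}$. As $w_0$ was arbitrary, every term of (4) is at most $Cb$. ∎

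REMARK. On the unit ball, (i) is sharp. The cone $B^+$ is generated by the functions $1-\langle w,\cdot\rangle$ with $|w|=1$, and

$$\frac{1-\langle w,y\rangle}{1-|y|^2}=\frac12+\frac{|y-w|^2}{2(1-|y|^2)}$$

is convex. Thus $1/(1-|y|^2)$ is projectively convex. The next statement shows that for $d\ge2$ such slow growth is exceptional.

COROLLARY.

(i) *If $B$ is a polytope and $g$ is admissible, then $G\ge c_\varepsilon V^{1-\varepsilon}-C_\varepsilon$ for $0<\varepsilon<1$. In particular, no bound $G\le C\delta^{-\alpha}$ with $\alpha<d$ holds.*

(ii) *For all convex bodies $B\subset\mathbf R^d$ outside a set of first category in the Hausdorff metric, and for all $A$, no admissible $g$ satisfies $G\le C\delta^{-\alpha}$ with $\alpha<d$.*

*Proof.* (i) Combine Theorems 1 and 2. On a segment from a vertex $q$ to an interior point we have $\ell_q\le C\delta$, and hence $V\ge c\delta^{-d}$.

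(ii) Let $E_j$, $j=1,2,\dots$, be the set of bodies that carry a projectively convex function $b$ with

$$1/(j\delta)\le b\le j\,\delta^{-d+1/j}.$$

By Theorem 1 and Theorem 2(i), every exceptional body belongs to some $E_j$.

Let $B_n\in E_j$ converge to a convex body $B$. On each compact subset of $\operatorname{int}B$, the corresponding convex functions are defined and uniformly bounded for large $n$. So a subsequence converges locally uniformly, and its limit satisfies the same two bounds. The limit is projectively convex, since an affine function positive on $B$ is positive on $B_n$ for large $n$. Thus $E_j$ is closed. As in (i), it contains no polytope, so it is nowhere dense. ∎

By Klee's theorem [8], all convex bodies outside a set of first category are smooth and strictly convex. The exponent $d$ therefore also occurs for bodies without corners.

On a polytope given by affine constraints, the logarithmic barrier function of [6] has $G\le C(1+|\log\delta|)$, and the inverse one has $G\le C/\delta$. The first is thus never admissible there, and the second is not admissible for $d\ge2$.

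**IV. The best order of convergence.** For a ratio game let $v_0$ be its value, and put

$$v_r:=\inf_{y\in\operatorname{int}B}\ \sup_{x\in\operatorname{int}A}p_r(x,y).$$

This is the value of $p_r$ whenever a saddle point exists. Exchanging the players if necessary, we assume $m\le d$.

THEOREM 3.

(i) *The barrier function $g(x,y):=V_B(y)-V_A(x)$ is admissible. For each ratio game there is a $C$ such that, for $0<r\le1$, the payoff $p_r$ has a saddle point, the components of each saddle point are $Cr^{1/(d+1)}$-optimal for $f$, and*

$$|v_r-v_0|\le Cr^{1/(d+1)}.$$

(ii) *Let $B$ be a polytope, $q$ a vertex, and $g$ any admissible barrier function. For the game $f(x,y):=\ell_q(y)$ and each $\varepsilon>0$, we have $v_r-v_0\ge r^{1/(d+1)+\varepsilon}$ for all sufficiently small $r$.*

(iii) *If moreover $B$ is simple, then for at least one of the games in* (ii)

$$\limsup_{r\to+0}\ (v_r-v_0)\,r^{-1/(d+1)}>0.$$

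*Proof.* (i) Saddle points $(x_r,y_r)$ exist by Lemma 2 and Theorem 1. Fix interior points $\bar x,\bar y$ and put $t:=r^{1/(d+1)}$. For $x\in A$ and $y\in B$ let $x':=(1-t)x+t\bar x$ and $y':=(1-t)y+t\bar y$. By Lemma 2, both $rV_A(x')$ and $rV_B(y')$ are at most $Crt^{-d}=Ct$. Since $f$ is Lipschitz and $V_A,V_B>0$,

$$f(x,y_r)-Ct\le p_r(x',y_r)\le v_r\le p_r(x_r,y')\le f(x_r,y)+Ct.$$

Together with $\min_yf(x_r,y)\le v_0\le\max_xf(x,y_r)$, this proves the assertions.

(ii) Here $v_0=0$ and $v_r=\inf(\ell_q+rG)$. Let $b\le G$ be given by Theorem 1. For $0<\alpha<d$, Theorem 2(ii) and Lemma 2 give $b\ge c\,\ell_q^{-\alpha}-C$. Hence

$$v_r\ge\inf_{s>0}(s+crs^{-\alpha})-Cr=c'r^{1/(1+\alpha)}-Cr,\tag{8}$$

with $c'>0$. Now take $\alpha$ close to $d$.

(iii) Suppose that $v_r=o(r^{1/(d+1)})$ for every vertex $q$. For all small $t=r^{1/(d+1)}$ there are then points $y_q$ with $\ell_q(y_q)+rb(y_q)\le t$. Since $b$ is bounded below and $|y-q|\le C\ell_q(y)$ on $B$, we get

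$$|y_q-q|\le Ct,\qquad b(y_q)\le t^{-d}.$$

The convex hull of the $y_q$ has support function at least $h_B-Ct$ on unit vectors. It therefore contains every $y\in B$ with $\delta(y)\ge Ct$, and $b(y)\le t^{-d}$ at these points. Thus $b\le C\delta^{-d}$. By Theorem 2(iii), (8) now holds with $\alpha=d$, which contradicts our supposition. ∎

In particular, consider ratio games in mixed strategies, where each player has at least two pure strategies and the larger number is $N$. An admissible barrier function can guarantee $v_r-v_0=O(r^{1/N})$, and none can guarantee $o(r^{1/N})$.

**V. Cubic payoffs.** Theorem 1 has no counterpart for the whole class of quasi-concave-convex games. Both payoffs below belong to this class, being increasing functions of payoffs that are affine in each variable.

THEOREM 4.

(i) *Let $m=d$ and $x^0\in\operatorname{int}A$. For every barrier function $g$ there is a $y^0\in\operatorname{int}B$ such that, with $f(x,y):=\langle x-x^0,y-y^0\rangle^3$, the payoff $p_r$ has no saddle point for all sufficiently small $r>0$.*

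(ii) *Let $d\ge2$, $0\in\operatorname{int}B$, and let $f(x,y)$ be the cube of the first coordinate of $y$. For every barrier function $g$, the payoff $p_r$ fails to be quasi-concave-convex for all sufficiently small $r>0$.*

*Proof.* (i) Suppose not, and put $b:=g(x^0,\cdot)$. For each $y^0$, Lemma 1 gives a vector $u$ with

$$b(y)\ge b(y^0)+\langle u,y-y^0\rangle^3,\qquad y\in\operatorname{int}B.$$

Let $T\subset\operatorname{int}B$ be a $d$-simplex and $U$ a closed ball in $\operatorname{int}T$. Since $b$ is bounded below, $\langle u,y-y^0\rangle\le C$ at the vertices $y$ of $T$, and hence on $T$, with $C$ independent of $y^0$. So $u$ is bounded uniformly for $y^0\in U$. It follows that $|b(y)-b(y^0)|\le C|y-y^0|^3$ for $y,y^0\in U$. Thus $b$ is locally constant, and hence constant, which is impossible for a barrier.

(ii) Suppose that $p_{r_n}$ is quasi-concave-convex for a sequence $r_n\to+0$. Fix $x$, let $b(t,s)$ be the value of $g(x,\cdot)$ at $(t,s,0,\dots,0)$, and let $I$ be the open interval on which $b(0,\cdot)$ is defined.

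For $s\in I$, the function $t^3+r_1b(t,s)$ is quasi-convex in $t$ and bounded below. It is therefore bounded near $0$ and monotone on a left neighbourhood of $0$. So the finite limit $\beta(s):=\lim_{t\uparrow0}b(t,s)$ exists. By semi-continuity $\beta(s)\ge b(0,s)$. Thus $\beta$ is bounded below and tends to $+\infty$ at the ends of $I$.

The quasi-convex functions $t^3+b(r_n^{1/3}t,s)$ converge pointwise on $(-\infty,0)\times I$ to $t^3+\beta(s)$. Hence for each $\lambda$ the set $\{t<0,\ t^3+\beta(s)\le\lambda\}$ is convex. Its upper boundary is the graph of $-h_\lambda$, where

$$h_\lambda:=\max(\beta-\lambda,0)^{1/3}.$$

So every $h_\lambda$ is convex. Taking $\lambda<\inf\beta$ shows that $\beta=\lambda+h_\lambda^3$ is convex.

Now take $\lambda>\inf\beta$. There is an $s_0\in I$ at which $\beta(s_0)=\lambda$ and the right derivative of $\beta$ is positive. Then $h_\lambda$ has infinite right derivative at the interior point $s_0$, contrary to its convexity. ∎

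**VI. Computational aspects.** An admissible barrier function can be built without computing volumes. Let $B=\{\ell_1\ge0,\dots,\ell_k\ge0\}$ be a polytope with facet functions $\ell_j$, and put

$$b:=\frac1{\ell_1\cdots\ell_k}.$$

By Farkas' lemma, $B^+$ is generated by $1,\ell_1,\dots,\ell_k$. The functions $b$ and $\ell_jb$ are logarithmically convex, so $b$ is projectively convex. It is thus enough for each player to multiply Carroll's terms instead of adding them. On simplices and boxes this product is a constant multiple of $V$, and it gives the best order of convergence.

More generally, $e^F$ is projectively convex for every self-concordant barrier $F$ of $B$. Indeed, the ellipsoid $\{y+h\mid F''(y)[h,h]<1\}$ lies in $B$ [11, §2.1]. For nonzero $\ell\in B^+$ this gives $F''(y)[h,h]\ge(\langle\nabla\ell,h\rangle/\ell(y))^2$, so $F+\log\ell$ is convex. Since $\log V$ is self-concordant [9], this is a second proof that $V$ is projectively convex.

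Our lower bounds concern a barrier function fixed before the ratio game is given. If $g$ may depend on the denominator, one can take $g=(b_B(y)-b_A(x))/Q(x,y)$ with arbitrary convex barriers $b_A,b_B$. Also, Theorem 3 measures the error in terms of $r$ and does not bound the number of arithmetic operations. We do not know whether $\varepsilon$ can be removed from Theorem 2(ii) without the additional assumptions of part (iii).
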